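# Weighted Shattering Dimension in Minor-Closed Graph Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many subsets of an $h$-point set can be cut out by multiplicatively weighted balls in a graph metric. This quantity governs the classical analysis of importance sampling for coresets, and Baker et al. [ICML 2020] bounded it by $h^{O(t)}$ in graphs of treewidth $t$. We prove the converse: a minor-closed family has bounded weighted shattering dimension only if it has bounded treewidth. In particular, $n$-vertex planar graphs reach VC-dimension $(1-o(1))\log_2 n$, as large as general metrics, even with weights arbitrarily close to $1$. Our main result determines the number of subsets, within a factor $O(h)$, for every minor-closed family, in terms of two explicit kinds of minors. For treewidth $t$ we obtain the exact order $\Theta_t(h^{2t+1})$.

## 1 Introduction

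We study which structural properties of a graph control the complexity of its *weighted balls*. Throughout, $G=(V,E)$ is a finite graph with positive edge lengths and shortest-path distance $d$.

**Weighted Balls.** For point weights $v:V\to\mathbb R_{>0}$, the weighted ball with center $x$ and radius $r\ge0$ is
$$B_v(x,r):=\{y\in V: v(y)\,d(x,y)\le r\}.$$
Its *trace* on $H\subseteq V$ is $H\cap B_v(x,r)$. The shattering dimension $\mathrm{sdim}_v$ is the least integer $q$ such that every $H$ with $|H|\ge2$ has at most $|H|^q$ traces. In the coreset framework of Feldman and Langberg [FL11], the weights come from sampling probabilities, so one needs a bound that holds for all $v$.

Let $\pi_G(h)$ be the maximum number of traces on a set of at most $h$ vertices, over all edge lengths and point weights. Let $\mathrm{vc}(G)$ be the largest $h$ with $\pi_G(h)=2^h$. For a family $\mathcal G$, let $\pi_{\mathcal G}(h):=\max_{G\in\mathcal G}\pi_G(h)$.

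**Weighted Balls in Graph Metrics.** Ordinary balls ($v\equiv1$) have VC-dimension at most $p-1$ in $K_p$-minor-free graphs [CEV07, BT15]. This gives $4$ for planar graphs and $t+1$ for treewidth $t$. For arbitrary weights, Baker et al. [BBH+20] proved $\mathrm{sdim}_v=O(\mathrm{tw}(G))$ and suggested that their techniques might help with minor-free graphs. Later coresets for those graphs avoided the weighted dimension of the exact metric [BJKW21, BCJ+22, CDR+25], and [BCJ+22] names planar graphs as a case where only the unweighted dimension is known to be bounded.

We ask the reverse question. *Is bounded treewidth necessary for the theorem of Baker et al., and which graph structure determines the exponent of $\pi_{\mathcal G}$?*

### 1.1 Our Results

We first show that bounded treewidth is necessary. Logarithms are in base $2$.

**Theorem 1.1 (Converse to the Treewidth Bound; see Theorems 3.1 and 4.2).** *Every graph $G$ with an edge satisfies*
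$$\Omega(\log \mathrm{tw}(G))\le \mathrm{vc}(G)\le O(\mathrm{tw}(G)).$$
*Moreover, for every $\gamma>0$ and $n\geq 2$, some planar graph with at most $n$ vertices has edge lengths and point weights in $[1,1+\gamma]$ for which the weighted balls shatter $\log n-\log\log n-O(1)$ points.*

In any $n$-point metric, a shattered set of size $h$ satisfies $2^h\le n(h+1)$. Planar graphs are therefore asymptotically as bad as general metrics. Both inequalities in the theorem are tight, the first for cliques and the second for long grids.

Treewidth decides whether $\pi_{\mathcal G}$ is polynomial, but its degree is governed by a different parameter.

**Definition 1.1 (Strips and Patterns).** Let $T$ be a nonempty tree, $A$ a finite set of *hubs*, and $\psi:A\to V(T)$ a map. The *strip* of type $(T,A,\psi)$ and length $n$ has vertex set $(V(T)\times[n])\cup A$ and the following edges.

- Each *column* $V(T)\times\{c\}$ carries a copy of $T$.
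- Each *lane* $\{u\}\times[n]$ carries a path, in the natural order.
- Each hub $a$ is adjacent to $(\psi(a),c)$ for every $c$.

A *pattern* is one of two kinds of sequences of graphs:

- the strips of a fixed type and all lengths, with *order* $|A|+2|V(T)|$;
- the graphs $K_{a,n}$ for a fixed $a\ge0$ and all $n$, with *order* $a+1$.

Let $\tau(\mathcal G)$ be the supremum of the orders of the patterns entirely contained in $\mathcal G$.

For example, the $b\times n$ grid is a strip of order $2b$. Our main result is the following, with implied constants depending on $\mathcal G$.

**Theorem 1.2 (All Minor-Closed Families; see Theorems 3.1 and 4.1).** *Let $\mathcal G$ be a minor-closed family with arbitrarily large graphs. If its treewidth is unbounded, then $\pi_{\mathcal G}(h)=2^h$ for all $h$. Otherwise $\tau=\tau(\mathcal G)$ is finite and*
$$\Omega(h^{\tau})\le \pi_{\mathcal G}(h)\le O(h^{\tau+1}).$$
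*If $\tau$ is attained by strips and $\mathcal G$ is closed under attaching pendant vertices, then $\pi_{\mathcal G}(h)=\Theta(h^{\tau+1})$.*

**Theorem 1.3 (Exact Exponent for Treewidth $t$; see Theorems 3.1 and 4.1).** *For every $t\ge1$, the family of graphs of treewidth at most $t$ has $\pi(h)=\Theta_t(h^{2t+1})$, and so do its planar members. The largest value of $\mathrm{sdim}_v$ in this family lies between $2t+1$ and $2t+7$.*

Ordinary balls have only $O(h^{t+1})$ traces in these graphs. With weights, forests have $\Theta(h^3)$ traces, and outerplanar and series-parallel graphs have $\Theta(h^5)$. Graphs with a feedback vertex set of size $f$ can have treewidth $f+1$, but they have $\tau=f+2$ and only $\Theta(h^{f+3})$ traces.

Neither bound in Theorem 1.2 can be improved as a function of $\tau$. Forests and disjoint unions of paths both have $\tau=2$. Paths have just $O(h^2)$ traces, since a trace is determined by the position of $(x,r)$ relative to $2h$ lines. We leave open whether the exponent is always an integer.

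These results delimit a method. A uniform bound on $\mathrm{sdim}_v$ cannot give coresets of size independent of $n$ in any minor-closed family of unbounded treewidth. Such coresets do exist in minor-free graphs, by the other analyses cited above.

### 1.2 Technical Contributions

For the lower bounds, we give the lanes of a strip different costs per unit of progress. The distances from many centers to the lane ends, after adding offsets, then form a matrix of rank one. The shortest paths are unique, and each entry of the matrix can be perturbed independently. Point weights and radii cancel the rank-one part, so the balls see only the perturbation, which is arbitrary. Weighted grids with prescribed shortest paths are a known tool in planar lower bounds [GPPR04, AD16]. The new step is this cancellation.

For the upper bound, we start from the idea of [BBH+20]: behind a small separator, distances are minima of a few affine functions, so traces can be counted in a hyperplane arrangement. A theorem of Geelen and Joeris [GJ16] lets us use $O(h)$ separators of size at most $\tau$. Counting each arrangement separately gives $O(h^{\tau+2})$. To save a factor $h$, we charge traces to arrangement vertices and count those across all separators together. If many vertices were defined by the same $\tau+1$ points, the shortest paths to those points would form a large $K_{\tau,n}$ minor.

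### 1.3 Related Work

Building a minor from shortest paths is the method behind the unweighted bounds of [CEV07, BT15]. Le and Wulff-Nilsen [LW24] extended those bounds to set systems defined by differences of distances. Joret and Rambaud [JR24] studied traces of balls of a fixed radius. Bourneuf et al. [BHMR26] recently gave sample compression schemes for ordinary balls in bounded treewidth. For doubling metrics, Huang et al. [HJLW18] showed that the shattering dimension can be unbounded, and controlled it by distorting distances. The parameter $\tau$ is adapted from the unavoidable minors of [GJ16].

## 2 Preliminaries

We write $N(D)$ for the set of neighbors of $D$ outside $D$. Distances between different components are infinite. An *adhesion set* of a tree decomposition is the intersection of two adjacent bags. We use two known theorems.

**Theorem 2.1 (Polynomial Grid Theorem [CC16]).** *There is an absolute constant $\kappa>0$ such that every graph of treewidth $t\geq 1$ has a $g\times g$ grid minor with $g=\Omega(t^\kappa)$.*

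**Theorem 2.2 ([GJ16, Theorem 1.1]).** *For all $\theta\ge2$ and $n\ge3$ there is $w$ with the following property. If a graph has neither $K_{\theta,n}$ nor a strip of order $\theta$ and length $n$ as a minor, then it has a tree decomposition with bags of size at most $w$ and adhesion sets of size less than $\theta$.*

The original statement uses *wheels*. A wheel is a strip with an additional matching between its first and last columns, so the version above follows.

We will use the fact that slightly increasing a radius preserves the trace and makes all its defining inequalities strict.

**Fact 2.3.** *If $G'$ is a minor of $G$, then $\pi_{G'}\le\pi_G$.*

*Proof.* Realize each trace in $G'$ with strict inequalities, and fix a minor model in $G$. Give the edges inside branch sets a tiny length, give one edge representing each edge of $G'$ the length of that edge, and give all other edges a huge length. Representatives of the branch sets then realize the same traces. ∎

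The next lemma is the standard closure under branching nodes (see, e.g., [FLMS12]).

**Lemma 2.4.** *Let $\mathrm{tw}(G)\le t$ with $t\ge1$, and let $H\subseteq V$ have size $h\ge1$. There is a collection $\mathcal U$ of at most $4h$ vertex sets, each of size at most $2t$, whose union $Z$ contains $H$, such that the neighborhood of each component of $G-Z$ lies in a member of $\mathcal U$.*

*Proof.* Take a tree decomposition of width at most $t$ in which no bag contains an adjacent bag. Its adhesion sets have size at most $t$. For each $y\in H$, mark a node whose bag contains $y$. Then also mark the nodes of degree at least three in the minimal subtree spanning these nodes. At most $2h$ nodes are marked.

After the marked nodes are deleted, each remaining subtree is adjacent to at most two of them, and fewer than $2h$ subtrees are adjacent to two. Let $\mathcal U$ consist of the marked bags and, for each subtree of the latter kind, the union of the two adhesion sets leaving it. The bags meeting a component of $G-Z$ lie in a single remaining subtree, so the neighbors of the component lie in the adhesion sets leaving that subtree. ∎

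## 3 Upper Bounds for Weighted Balls

In this section we prove the following theorem.

**Theorem 3.1 (Upper Bounds).**

1. *If $\mathcal G$ is minor-closed and $1\le\tau=\tau(\mathcal G)<\infty$, then $\pi_{\mathcal G}(h)=O(h^{\tau+1})$.*
2. *If $\mathrm{tw}(G)\le t$ with $t\ge1$, then $\pi_G(h)=O_t(h^{2t+1})$.*
3. *For such $G$, also $\mathrm{vc}(G)=O(t)$ and $\mathrm{sdim}_v\le 2t+7$.*

**Separability.** Call $\mathcal G$ *$s$-separable* if there is a constant $C$ with the following property. For every $G\in\mathcal G$ and nonempty $H\subseteq V(G)$, there is $Z\supseteq H$ with $|Z|\le C|H|$ such that the components of $G-Z$ have at most $s$ neighbors each, and have at most $C|H|$ distinct neighborhoods in total.

**Lemma 3.2 (Counting Lemma).** *Let $s\ge1$. If $\mathcal G$ is minor-closed and $s$-separable, and $K_{s,M}\notin\mathcal G$ for some $M$, then $\pi_{\mathcal G}(h)=O(h^{s+1})$.*

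**Lemma 3.3 (Structural Lemma).** *Every minor-closed family $\mathcal G$ with $1\le\tau(\mathcal G)<\infty$ is $\tau(\mathcal G)$-separable.*

**Putting It Together.** These lemmas, proved in Sections 3.1 and 3.2, give the first two parts of the theorem.

*Proof of Theorem 3.1.* The pattern $(K_{\tau,n})_n$ has order $\tau+1$, so some $K_{\tau,M}$ is not in $\mathcal G$. Part 1 follows from Lemmas 3.2 and 3.3. Graphs of treewidth at most $t$ are $2t$-separable by Lemma 2.4. They exclude $K_{2t,t+1}$, whose minimum degree exceeds $t$, so Lemma 3.2 gives part 2. Part 3 is proved in Section 3.3. ∎

### 3.1 Bounding the Number of Traces

*Proof of Lemma 3.2.* Fix $G\in\mathcal G$, edge lengths, weights $v$, and a set $H$ of size $h\ge1$. Put $\rho:=1/v$. We may assume that $G$ is connected, since each ball lies in one component and the bounds for the components add up. Implied constants depend only on $s$, $C$ and $M$.

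Let $Z$ be given by separability. Centers in $Z$ contribute at most $|Z|(h+1)=O(h^2)$ traces. Let $\mathcal S$ be the set of neighborhoods of components of $G-Z$. For each $S\in\mathcal S$, fix a component $D_S$ with $N(D_S)=S$. If $x$ lies in any component with neighborhood $S$, then
$$d(x,y)=\min_{u\in S}\{d(x,u)+d(u,y)\}\qquad\text{for all }y\in H.$$

**Passing to Real Variables.** Choose one ball for each trace, with strict inequalities. For sufficiently small $\beta\in\mathbb R^H$, the trace of each chosen ball equals $\{y\in H: d(x,y)\le\varphi_r(y)\}$, where
$$\varphi_r(y):=r\rho(y)-\beta(y).$$
For a point $(z,r)$ of $\Omega_S:=\mathbb R_{\ge0}^S\times\mathbb R_{\ge0}$, put
$$f_z(y):=\min_{u\in S}\{z_u+d(u,y)\},$$
and call $\{y\in H: f_z(y)\le\varphi_r(y)\}$ the trace of $(z,r)$. It suffices to count the distinct traces of all points of all the sets $\Omega_S$.

Call $y$ *tight* at $(z,r)$ if $f_z(y)=\varphi_r(y)$. Call $u\in S$ a *minimizer* of $y$ if it attains the minimum in $f_z(y)$.

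We choose $\beta$ generically, so that no point of $\Omega_S$ has more than $|S|+1$ tight points. This is possible because $|S|+2$ tight points give that many linear equations in $|S|+1$ unknowns. Their solvability confines $\beta$ to one of finitely many proper affine subspaces.

**Charging Traces to Corners.** The *active equations* at a point of $\Omega_S$ are:

- (i) those among $z_u=0$ and $r=0$ that hold at the point;
- (ii) $z_u+d(u,y)=\varphi_r(y)$, for every tight $y$ and every minimizer $u$ of $y$.

A *corner* of $S$ is a point of $\Omega_S$ that is the unique solution of its active equations.

Fix a trace $F$ that occurs in $\Omega_S$, and let $X\subseteq\Omega_S$ be the set of points with trace $F$. The closure $\overline X$ is a finite union of polyhedra in the nonnegative orthant, so it has a lexicographically smallest point $q$. Near $q$, membership in $X$ depends only on the signs of the affine functions defining the equations active at $q$.

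Suppose those equations had another solution $q+e$. Translation by $\pm\varepsilon e$ preserves these signs, so $q\pm\varepsilon e\in\overline X$ for small $\varepsilon>0$. One of these two points is lexicographically smaller than $q$, a contradiction. Hence $q$ is a corner.

The set $F$ differs from the trace of $q$ only in points that are tight at $q$. Each corner is therefore charged at most $2^{s+1}$ traces, and it remains to count corners.

**Cheap and Regular Corners.** A corner of $S$ is determined by a *basis*, that is, $|S|+1$ linearly independent active equations. Call the corner *cheap* if some basis involves at most $s$ points of $H$. There are $|\mathcal S|\cdot O(h^s)=O(h^{s+1})$ cheap corners.

Call the other corners *regular*. At a regular corner, $|S|=s$ and the set $Y$ of tight points has size $s+1$. Every independent set of active equations extends to a basis. It follows that no equation of type (i) is active, and that each $y\in Y$ has a unique minimizer $u(y)$.

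Thus there are exactly $s+1$ active equations, and they are independent. Every variable $z_u$ must occur in them, so the map $y\mapsto u(y)$ is onto $S$. Exactly one pair $y_0,y_1\in Y$ shares a minimizer, and $\rho(y_0)\ne\rho(y_1)$ by independence. We call these two points the *twins* of the corner.

We will show that each $(s+1)$-set $Y\subseteq H$ is the tight set of only $O(1)$ regular corners, over all $S\in\mathcal S$. This completes the proof.

**Voronoi Cells.** Given $Y$ and $r$, define
$$g(w):=\max_{y\in Y}\{\varphi_r(y)-d(w,y)\},\qquad W_y:=\{w\in V: g(w)=\varphi_r(y)-d(w,y)\}.$$
At a regular corner $(z,r)$ of $S$ with tight set $Y$, we have $z_u\ge\varphi_r(y)-d(u,y)$ for $u\in S$ and $y\in Y$, with equality exactly when $u=u(y)$. Since every $u\in S$ is a minimizer of some $y\in Y$,
$$z=g|_S\qquad\text{and}\qquad S\cap W_y=\{u(y)\}\quad\text{for all }y\in Y.\tag{1}$$

**Claim 3.4.** *Let $u\in W_y$, and let $w$ lie on a shortest $u$–$y$ path. Then $w\in W_y$. If also $w\in W_{y'}$, then $u\in W_{y'}$.*

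*Proof.* The function $g$ is $1$-Lipschitz, so
$$g(w)\le g(u)+d(u,w)=\varphi_r(y)-d(w,y)\le g(w).$$
Hence $w\in W_y$ and $g(u)=g(w)-d(u,w)$. If $w\in W_{y'}$, then
$$g(u)=\varphi_r(y')-d(w,y')-d(u,w)\le\varphi_r(y')-d(u,y')\le g(u),$$
so $u\in W_{y'}$. ∎

**Few Radii for Each $Y$.** Apply separability to $Y$, obtaining $Z_Y\supseteq Y$ of size $O(1)$. The sets $D_S$ are disjoint, so only $O(1)$ of them meet $Z_Y$. Each such $S$ has at most $s^{s+1}$ regular corners with tight set $Y$, since the map $y\mapsto u(y)$ determines the corner.

Consider a regular corner with tight set $Y$ for any other $S$. Then $D_S$ lies in a component $D'$ of $G-Z_Y$. Consequently $S\subseteq D'\cup N(D')$, and every path from $S$ to $Y$ meets $N(D')$. For each $y\in Y$, choose $w(y)\in N(D')$ on a shortest $u(y)$–$y$ path.

Since $|N(D')|\le s<|Y|$, two distinct points $y,y'$ have $w(y)=w(y')=:w$. By Claim 3.4, $w\in W_y\cap W_{y'}$ and $u(y)\in W_{y'}$. By (1), $u(y)=u(y')$, so $y$ and $y'$ are the twins. Therefore
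$$\varphi_r(y_0)-d(w,y_0)=\varphi_r(y_1)-d(w,y_1).$$
As $\rho(y_0)\ne\rho(y_1)$, this equation determines $r$ from $y_0,y_1\in Y$ and $w\in Z_Y$. Hence only $O(1)$ radii occur.

**Few Corners for Each Radius.** Fix $Y$, the twins $y_0,y_1$, and $r$. This fixes $g$ and the cells $W_y$. By (1), each $S$ has at most one regular corner with these data. Suppose that $M$ distinct sets $S_1,\dots,S_M$ each have one.

Let $Y':=Y\setminus\{y_0\}$. The minimizer maps $u_j:Y'\to S_j$ are bijections. For $y\in Y'$, let $P_{j,y}$ be a shortest $u_j(y)$–$y$ path, and put $Q_y:=\bigcup_jP_{j,y}$. Each $Q_y$ is connected, and it lies in $W_y$ by Claim 3.4.

The sets $Q_y$ are pairwise disjoint. Indeed, if $P_{j,y}$ met $W_{y'}$ for some $y'\in Y'\setminus\{y\}$, then Claim 3.4 and (1) would give $u_j(y)=u_j(y')$.

They also avoid every $D_{S_i}$. The path $P_{j,y}$ has both ends in $Z$, so to visit $D_{S_i}$ it must contain two distinct vertices of $S_i$. But it lies in $W_y$, and $|S_i\cap W_y|=1$.

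Finally, $D_{S_j}$ is adjacent to $u_j(y)\in Q_y$ for every $j$ and $y$. The $s$ sets $Q_y$ and the $M$ sets $D_{S_j}$ thus form a $K_{s,M}$ minor of $G$, a contradiction. This proves Lemma 3.2. ∎

### 3.2 Proof of the Structural Lemma

We first show that patterns survive the deletion of an edge.

**Claim 3.5.** *Let $(F_n)_n$ be a pattern. If $J$ has an $F_{2n}$ minor, then $J-e$ has an $F_n$ minor for every edge $e$.*

*Proof.* In $K_{a,n}$, regard the $a$ vertices of the first side as hubs and each other vertex as a column. Fix a model of $F_{2n}$ in $J$.

Suppose $e$ lies inside the branch set of a hub. Deleting $e$ splits this set into at most two connected parts, one of which retains the edges to at least $n$ columns. Keep that part and $n$ such columns. Delete the other columns or, for a strip, contract them along the lanes into kept columns.

Otherwise, discarding one suitable column leaves a model that does not use $e$. At least $n$ consecutive columns remain on one side of it. ∎

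*Proof of Lemma 3.3.* Write $\tau=\tau(\mathcal G)$. Since $\tau$ is finite, $\mathcal G$ excludes a grid, so its treewidth is at most some $t\ge1$ by Theorem 2.1.

Put $\theta:=\tau+1\ge2$. There are finitely many types of strips of order $\theta$. Hence for some $n_0\ge3$, the family $\mathcal G$ contains neither $K_{\theta,n_0}$ nor any strip of order $\theta$ and length $n_0$. Let $w$ be given by Theorem 2.2 for $\theta$ and $n:=2^{\binom{2t}{2}}n_0$.

Given $G\in\mathcal G$ and $H$, let $Z_0$ be the set from Lemma 2.4. The components of $G-Z_0$ have $O(|H|)$ distinct neighborhoods $U$, each of size at most $2t$. Let $G_U$ be the subgraph induced by $U$ and all components with neighborhood $U$. Obtain $G_U^+$ from $G_U$ by making $U$ a clique.

At most $\binom{2t}{2}$ edges were added. By Claim 3.5, $G_U^+$ satisfies the hypothesis of Theorem 2.2. Some bag $Z_U$ of the resulting decomposition contains the clique $U$. We have $|Z_U|\le w$. The neighborhood of each component of $G_U-Z_U$ lies in an adhesion set, so it has size at most $\tau$.

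Let $Z:=Z_0\cup\bigcup_UZ_U$, so that $|Z|=O(|H|)$. Each component of $G-Z$ is a component of some $G_U-Z_U$, with the same neighborhood. Each $U$ accounts for at most $2^w$ such neighborhoods, as required. ∎

### 3.3 A Bound Uniform in the Treewidth

*Proof of Theorem 3.1, part 3.* By Fact 2.3 we may join the components of $G$ by bridges, which keeps the treewidth at most $t$. Let $|H|=h\ge2t$, and let $\mathcal U$ be as in Lemma 2.4. For every center $x$, some $U\in\mathcal U$ meets all paths from $x$ to $H$. For this $U$ and $y\in H$,
$$y\notin B_v(x,r)\iff d(x,u)>r/v(y)-d(u,y)\ \text{ for all }u\in U.$$

For fixed $U$ and $r$, the complement of a trace is thus cut out by an orthant from the $h$ points $(r/v(y)-d(u,y))_{u\in U}$. Such orthants have VC-dimension $|U|\le2t$. By the Sauer–Shelah lemma they cut out at most $(eh/2t)^{2t}$ subsets.

This collection of subsets depends only on the ordering, with ties, of the points in each coordinate. As $r$ varies, these orderings change at no more than $2t\binom h2$ values, so at most $2th^2$ collections occur. The number of traces is therefore at most
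$$8th^3\,(eh/2t)^{2t}.$$
This is less than $2^h$ once $h/t$ exceeds an absolute constant, so $\mathrm{vc}(G)=O(t)$. It is also at most $15h^{2t+3}\le h^{2t+7}$. For $2\le h<2t$, the trivial bound $2^h\le h^{2t}$ suffices. ∎

## 4 Lower Bounds

We prove two lower bounds, both from a single construction.

**Theorem 4.1 (Lower Bound for Patterns).** *If a minor-closed family $\mathcal G$ contains a pattern of order $k$, then $\pi_{\mathcal G}(h)=\Omega(h^k)$. If it contains all strips of a type of order $k$ with arbitrary pendant vertices attached, then $\pi_{\mathcal G}(h)=\Omega(h^{k+1})$.*

**Theorem 4.2 (Lower Bound for Grids).** *For every $m\ge1$ and $\gamma>0$, some subgraph of the $(m+1)\times(2^m+3)$ grid has edge lengths and point weights in $[1,1+\gamma]$ for which the weighted balls shatter $m$ points.*

Fix a type $(T,A,\psi)$ and a root $o$ of $T$. The *ports* of a strip are the left end $u^-$ of every lane $u$, the right end $u^+$ of every lane $u\ne o$, and the hubs. A strip of order $k$ has $k-1$ ports.

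**Lemma 4.3 (Realization Lemma).** *Let $\Pi$ be a set of ports, and for each $p\in\Pi$ let $\mathcal L_p$ be a finite set of affine functions $\mathbb R\to\mathbb R$. Let $0<\xi_1<\dots<\xi_N<1$ and $\zeta^1,\dots,\zeta^N\in\mathbb R^\Pi$. Then some subgraph of a strip of the given type has edge lengths, point weights, vertices $y_{p,L}$ for $p\in\Pi$ and $L\in\mathcal L_p$, and weighted balls $B_1,\dots,B_N$, such that*
$$y_{p,L}\in B_c\iff \zeta^c_p\le L(\xi_c).$$
*If $o^-\notin\Pi$, the subgraph uses no edge of lane $o$.*

*Proof.* Let $T^+$ be $T$ with each hub $a$ attached as a leaf at $\psi(a)$. Write $\delta(u)$ for the depth of $u$ in $T^+$. Set $\lambda_o:=1$, and $\lambda_a:=0$ for hubs. For the remaining vertices choose $\lambda_u\in(0,\frac12)$, strictly decreasing along paths away from $o$.

**The Base Lengths.** Use columns $0,\dots,N+1$, and put $\xi_0:=0$ and $\xi_{N+1}:=1$. The ports are $u^-=(u,0)$, $u^+=(u,N+1)$, and the hubs. We regard hub edges as column edges, so that each column is a copy of $T^+$. Keep the column edges only in columns $1,\dots,N$, and assign lengths as follows.

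- The edge of lane $u$ between columns $c$ and $c+1$ has length $\lambda_u(\xi_{c+1}-\xi_c)$.
- The column edges incident to $x_c:=(o,c)$ have length $1+\xi_c/2$.
- All other column edges have length $1$.

The *canonical path* from $x_c$ to a port of $u\in V(T^+)$ descends column $c$ to $u$. Unless $u$ is a hub, it then follows lane $u$ to the port. Its length has the form $b_p+\alpha_p\xi_c$ with $\alpha_p>0$:

| port $p$ | $b_p$ | $\alpha_p$ |
|---|---|---|
| $o^-$ | $0$ | $1$ |
| $u^-$, $u\ne o$ | $\delta(u)$ | $\frac12+\lambda_u$ |
| $u^+$, $u\ne o$ | $\delta(u)+\lambda_u$ | $\frac12-\lambda_u$ |
| hub $u$ | $\delta(u)$ | $\frac12$ |

**Canonical Paths Are the Unique Shortest Paths.** The canonical path has length at most $\delta(u)+1$. The column edges of a shortest path from $x_c$ to the same port project to a walk from $o$ to $u$ in $T^+$. A walk that is not simple has at least $\delta(u)+2$ edges, each of length at least $1$, which is too long. So the walk is simple. This settles the case $u=o$.

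If $u\ne o$, suppose the path leaves lane $o$ in column $c'$, and let $\Delta:=|\xi_c-\xi_{c'}|$. Compared with the canonical path, it pays $\Delta$ on lane $o$ and saves at most $\Delta/2$ on its first column edge. It saves at most $\lambda_u\Delta$ afterwards, because every lane it uses has rate at least $\lambda_u$. Since $\lambda_u<\frac12$, we must have $c'=c$.

Every lane strictly between $o$ and $u$ has rate greater than $\lambda_u$, so using an edge of such a lane is strictly worse. The path is therefore canonical.

**Perturbing the Lengths.** Put $\zeta^c_p:=0$ for ports $p\notin\Pi$, and let $\eta>0$ be small. For each column $c\in[N]$, define:

- $q_o:=0$ and $e_o:=\zeta^c_{o^-}$;
- $q_u:=\frac12(\zeta^c_{u^-}+\zeta^c_{u^+})$ and $e_u:=\frac12(\zeta^c_{u^-}-\zeta^c_{u^+})$ for lanes $u\ne o$;
- $q_a:=\zeta^c_a$ for hubs $a$.

In column $c$, add $\eta(q_u-q_{u'})$ to the edge joining each $u\neq o$ to its parent $u'$. In each lane $u$, add $\eta e_u$ to the edge on the left of $(u,c)$, and subtract $\eta e_u$ from the edge on its right.

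These changes telescope along canonical paths. For small $\eta$, all lengths stay positive, and by uniqueness the canonical paths stay shortest. Hence
$$d(x_c,p)=b_p+\alpha_p\xi_c+\eta\zeta^c_p.\tag{2}$$
If $o^-\notin\Pi$, delete the edges of lane $o$. No canonical path to a port of $\Pi$ uses them, so (2) remains valid for these ports.

**Attaching the Points.** Choose $R>0$ so that, for each $p\in\Pi$, we have $R\alpha_p>b_p$ and the values $L(-R)$, $L\in\mathcal L_p$, are distinct. For $L(\xi)=\mu\xi+\nu$ in $\mathcal L_p$, place $y=y_{p,L}$ behind $p$ with
$$d(p,y)=R\alpha_p-b_p-\eta L(-R),\qquad \frac1{v(y)}=\alpha_p+\eta\mu.$$
Both quantities are positive for small $\eta$.

At a lane end, the points lie in order of distance on a continuation of the lane through new columns. At a hub, they are pendant vertices, taken from further new columns. These attachments change no existing distance, and the graph is still a subgraph of a strip.

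Let $B_c:=B_v(x_c,R+\xi_c)$. By (2),
$$\frac{R+\xi_c}{v(y)}-d(x_c,y)=\eta\,\bigl(L(\xi_c)-\zeta^c_p\bigr),$$
which proves the lemma. ∎

*Proof of Theorem 4.1.* We first show that $m\ge1$ ports yield $\Omega(h^{m+1})$ traces. Take $n\geq 2$ nonvertical lines in general position, with all crossings in the slab $0<\xi<1$, and use them as $\mathcal L_p$ at every port.

Their arrangement has at least $\binom n2$ open cells meeting the slab. In each such cell, pick a point $(\xi,\zeta_1)$ of the slab such that no crossing has abscissa $\xi$. The lines cut the vertical line at $\xi$ into $n+1$ open intervals. For each of the other $m-1$ ports, pick $\zeta_p$ in any one of these intervals.

This gives at least $\binom n2(n+1)^{m-1}$ pairs $(\xi,\zeta)$ with distinct sets $\{(p,L):\zeta_p\le L(\xi)\}$. All inequalities are strict, so we may perturb the values $\xi$ to be distinct. Lemma 4.3 realizes these sets as traces on $mn$ points, giving the claimed bound.

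Now apply this in each case.

- For strips of order $k$, use all $k-1$ ports.
- For $K_{a,n}$ with $a=k-1\ge1$, take $T=\{o\}$ with $a$ hubs, and let $\Pi$ be the hubs. Lane $o$ is unused, so we obtain a subgraph of some $K_{a,n'}$. For $a=0$, balls of radius zero already give $h$ traces.
- For strips of order $k$ with pendant vertices, add a new leaf $o$ to $T$, make it the root, and use the $k$ ports other than $o^-$. Lane $o$ is unused, so its vertices are pendant or isolated. ∎

*Proof of Theorem 4.2.* Let $T$ be a path on $m+1$ vertices rooted at an end, with no hubs. Let $\Pi:=\{u^-:u\ne o\}$, and let each $\mathcal L_p$ consist of the zero function. Let $\zeta^1,\dots,\zeta^N$ list $\{-1,1\}^\Pi$, so $N=2^m$.

By Lemma 4.3, the $m$ points are shattered. The construction uses $N+3$ columns. The weights of the points are $1/(\frac12+\lambda_u)$, and the other weights are irrelevant. Choosing all $\lambda_u$ with $u\neq o$ small, and rescaling weights and radii, puts the weights in $[1,1+\gamma]$. ∎

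**Putting It Together.** We can now derive the theorems of Section 1.1.

*Proof of Theorem 1.1.* The upper bound is Theorem 3.1(3). The lower bound follows from Theorem 2.1, Theorem 4.2 and Fact 2.3. For the planar statement, take the largest $m$ with $(m+1)(2^m+3)\le n$. ∎

*Proof of Theorem 1.2.* If the treewidth is unbounded, Theorem 1.1 gives shattered sets of every size. If it is at most $t$, then Theorems 3.1(2) and 4.1 give $\tau\le2t+1$. Also $\tau\ge1$, since $\mathcal G$ contains all edgeless graphs. The stated bounds now follow from Theorems 3.1(1) and 4.1. ∎

*Proof of Theorem 1.3.* The $t\times n$ grid is a strip of order $2t$. With pendant vertices attached, it is still planar and has treewidth at most $t$. Theorem 4.1 gives $\Omega_t(h^{2t+1})$ traces, which for large $h$ forces $\mathrm{sdim}_v\ge2t+1$. The upper bounds are parts 2 and 3 of Theorem 3.1. ∎
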